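# A Short Proof of Strong Consistency for Least Squares Estimation

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of a theorem of van de Geer on the regression model $y=g_0(x)+\epsilon$, with centred errors of finite variance independent of $x$. The theorem states that least squares over a class $\mathcal G$ containing $g_0$ is strongly $L^2$-consistent if the rescaled class $\{g/(1+\|g\|):g\in\mathcal G\}$ is uniformly square integrable and its truncations have empirical entropy $o_P(n)$. For measurability it suffices that the truncations be permissible in Pollard's sense, or that the estimator be Borel. A quadratic identity undoes the rescaling in one step. The remaining one-sided estimate is derived from the ordinary strong law.

*Mathematics Subject Classification:* 62G08, 62G20, 60F15.
*Keywords and Phrases:* least squares, strong consistency, entropy, uniform integrability.

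## 1. Introduction and summary of results

Let $Z_k=(x_k,y_k)$, $k=1,2,\dots$, be independent observations from the model

$$y=g_0(x)+\epsilon .$$

Here $x$ has distribution $H$ on $\mathbb R^d$, and $\epsilon$ is independent of $x$, with $\mathbb E\epsilon=0$ and $\mathbb E\epsilon^2<\infty$. The function $g_0$ belongs to a given class $\mathcal G$ of $H$-square integrable Borel functions. Let $P$ be the law of $(x,y)$. For a function $u$ of $(x,y)$, put

$$\|u\|^2=\int u^2\,dP,\qquad \|u\|_n^2=\frac1n\sum_{k=1}^n u^2(Z_k).$$

We regard $y$, $\epsilon=y-g_0(x)$ and $g=g(x)$ as such functions. The assumptions on $\epsilon$ give

$$\|y-g\|^2=\|\epsilon\|^2+\|g-g_0\|^2,\qquad g\in\mathcal G. \tag{1.1}$$

A *least squares estimator* $\hat g_n$ is any minimizer of $\|y-g\|_n$ over $\mathcal G$.

VAN DE GEER (1986, Theorem 1.2) proved that $\|\hat g_n-g_0\|\to0$ almost surely under conditions on the rescaled class

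$$\mathcal F=\Big\{\frac{g}{1+\|g\|}:g\in\mathcal G\Big\}.$$

Her theorem needs neither a bound on $\|g\|$ nor an integrable envelope. To state the conditions, write $(t)_C=\max(-C,\min(t,C))$ and $(\mathcal F)_C=\{(f)_C:f\in\mathcal F\}$. Let $H_n$ be the empirical distribution of $x_1,\dots,x_n$. Let $N_2(\delta,H_n,(\mathcal F)_C)$ be the least number of $\|\cdot\|_n$-balls of radius $\delta$, with centres in $(\mathcal F)_C$, that cover $(\mathcal F)_C$.

**(A)** *Uniform square integrability:* $\displaystyle\lim_{C\to\infty}\ \sup_{f\in\mathcal F}\int_{|f|>C}f^2\,dH=0$.

**(B)** *Entropy:* $n^{-1}\log N_2(\delta,H_n,(\mathcal F)_C)\to0$ in (outer) probability, for all $\delta>0$ and $C>0$.

**(C)** *Measurability:* $(\mathcal F)_C$ is permissible for all $C>0$.

We use *permissible* in the sense of POLLARD (1984, Appendix C): the class can be indexed by an analytic subset $T$ of a compact metric space so that its members are jointly Borel in $(x,t)$. Suprema over $T$ of jointly Borel functions are universally measurable, and (C) is used for nothing else. The 1986 report words its definition more weakly, although its proof invokes Pollard's theorem. For Borel estimators the difference is immaterial, since (C) can then be dropped altogether (Corollary 2.2). For arbitrary minimizers, the weaker wording makes the theorem false under the continuum hypothesis (Appendix).

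The original proof starts with an auxiliary class of rescaled, truncated residuals. This class is covered by combining a net for $(\mathcal F)_C$ with a grid for the scalar $1/(1+\|g\|)$. A two-sided uniform strong law is then quoted, and a chain of tail estimates removes the truncation. Finally, $\|\hat g_n\|$ is shown to stay bounded. The later versions are VAN DE GEER (1987, 1988). As I recall them, they shorten the tail estimates by truncating the response too, but retain the grid and the uniform strong law. I borrow this double truncation. For necessary and sufficient conditions for consistency, see VAN DE GEER AND WEGKAMP (1996).

Our proof keeps the scale factor out of the probabilistic argument, by means of the identity

$$(y-sf)^2=s\,(y-f)^2+s(s-1)\,f^2-(s-1)\,y^2 . \tag{1.2}$$

For $s\ge1$, the two terms that contain $f$ have nonnegative coefficients. One-sided bounds for $y-f$ and for $f$ therefore control all multiples $sf$ at once. No scale grid and no separate bound on $\|\hat g_n\|$ are needed. We prove the one-sided bound in full, without quoting a uniform law of large numbers or a martingale theorem.

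Identity (1.2) is Stewart's theorem of elementary geometry; what is proposed here is its use to undo the rescaling. The probabilistic devices are classical. Symmetrization goes back to VAPNIK AND CHERVONENKIS (1971), and we use it in the form found in GINÉ AND ZINN (1984). The exponential bound for a finite maximum appears, for instance, in MASSART (2000). Cutting the sample into blocks is the elementary half of the subadditivity argument of STEELE (1978). Lower bounds for empirical norms under uniform integrability are studied by MENDELSON (2017).

**THEOREM 1.1** (van de Geer). *In the model above, suppose that $g_0\in\mathcal G$ and that the rescaled class $\mathcal F$ satisfies (A), (B) and (C). Then, outside a single null set, every sequence of least squares estimators satisfies*

$$\|\hat g_n-g_0\|\to0 .$$

Section 2 contains the proof. Section 3 gives two extensions that follow from the same argument.

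## 2. Technical tools and proof

For $u\in L^2(P)$, write

$$\Delta_n(u)=\|u\|^2-\|u\|_n^2 .$$

**LEMMA 2.1.** *Let $\mathcal F$ be any class satisfying (A), (B) and (C), and let $z\in L^2(P)$ be a Borel function. Then*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\Delta_n(z-f)\le0\quad\text{almost surely.}$$

PROOF: *Truncation.* Put $u_f=(z)_C-(f)_C$ and $\ell_f=u_f^2$, so that $0\le\ell_f\le4C^2$. By (A), $M=\|z\|+\sup_f\|f\|$ is finite. Since $|u_f|\le|z-f|$,

$$\Delta_n(z-f)-\Delta_n(u_f)\le\|z-f\|^2-\|u_f\|^2\le2M\big(\|z-(z)_C\|+\|f-(f)_C\|\big).$$

By (A), the right side tends to $0$ uniformly in $f$ as $C\to\infty$. It is therefore enough to show, for each fixed integer $C$, that $\limsup D_n/n\le0$ almost surely, where

$$D_n=n\sup_f\Delta_n(u_f)=\sup_f\sum_{k=1}^n\big(\mathbb E\ell_f(Z_k)-\ell_f(Z_k)\big).$$

*Blocks.* Fix $m$ and cut the sample into consecutive blocks of length $m$. Maximizing over $f$ separately in each block bounds $D_n$ by a sum of $\lfloor n/m\rfloor$ independent copies of the bounded variable $D_m$, plus at most $4C^2m$ for the incomplete block. By the strong law,

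$$\limsup_{n\to\infty}D_n/n\le\mathbb ED_m/m\quad\text{almost surely.} \tag{2.1}$$

*The mean of one block.* Let $(Z_k')$ be an independent copy of the sample, and let $(\sigma_k)$ be independent fair signs, independent of both samples. Exchanging $Z_k$ with $Z'_k$ does not alter the joint law. Hence, by Jensen's inequality,

$$\begin{aligned}
\mathbb ED_m&\le\mathbb E\sup_f\sum_{k=1}^m\big(\ell_f(Z_k')-\ell_f(Z_k)\big)\\
&=\mathbb E\sup_f\sum_{k=1}^m\sigma_k\big(\ell_f(Z_k')-\ell_f(Z_k)\big)\le2m\,\mathbb ER_m .
\end{aligned}\tag{2.2}$$

Here $R_m=m^{-1}\,\mathbb E_\sigma\sup_f\sum_{k\le m}\sigma_k\ell_f(Z_k)$, and $\mathbb E_\sigma$ averages over the signs only.

Fix the sample and $\delta>0$. Choose a $\delta$-net $(f_1)_C,\dots,(f_N)_C$ for $(\mathcal F)_C$, with $N=N_2(\delta,H_m,(\mathcal F)_C)$, and put $S_j=\sum_{k\le m}\sigma_k\ell_{f_j}(Z_k)$. Since $|\ell_f-\ell_{f_j}|\le4C|(f)_C-(f_j)_C|$, the Cauchy–Schwarz inequality shows that each sum $\sum_{k\le m}\sigma_k\ell_f(Z_k)$ is within $4C\delta m$ of some $S_j$. From $\cosh t\le e^{t^2/2}$ we get $\mathbb E_\sigma e^{\delta S_j}\le e^{8C^4\delta^2m}$. Thus, by Jensen's inequality again,

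$$R_m\le4C\delta+\frac1{\delta m}\log\sum_{j=1}^N\mathbb E_\sigma e^{\delta S_j}\le(4C+8C^4)\delta+\frac{\log N}{\delta m}.$$

As $\delta$ is arbitrary and $0\le R_m\le4C^2$, condition (B) gives $\mathbb ER_m\to0$. Now let $m\to\infty$ in (2.1) and use (2.2). □

PROOF OF THEOREM 1.1: Let

$$\eta_n=\max\Big\{\sup_{f\in\mathcal F}\Delta_n(y-f),\ \ \sup_{f\in\mathcal F}\Delta_n(f),\ \ |\Delta_n(y)|,\ \ |\Delta_n(\epsilon)|\Big\}.$$

By Lemma 2.1 with $z=y$ and $z=0$, and by the strong law, $\eta_n\to0$ almost surely. Integrating (1.2) with respect to $P$ minus the empirical measure gives, for all $f\in\mathcal F$ and $s\ge1$,

$$\Delta_n(y-sf)=s\,\Delta_n(y-f)+s(s-1)\,\Delta_n(f)-(s-1)\,\Delta_n(y)\le(s^2+s-1)\,\eta_n. \tag{2.3}$$

Now $\hat g_n=sf$ with $s=1+\|\hat g_n\|$ and $f\in\mathcal F$. Also $\|y-\hat g_n\|_n\le\|\epsilon\|_n$, because $g_0\in\mathcal G$. So (1.1) and (2.3) yield

$$\|\hat g_n-g_0\|^2=\|y-\hat g_n\|^2-\|\epsilon\|^2\le\Delta_n(y-\hat g_n)-\Delta_n(\epsilon)\le2s^2\eta_n .$$

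Since $s\le1+\|g_0\|+\|\hat g_n-g_0\|$, it follows that

$$\big(1-\sqrt{2\eta_n}\big)\,\|\hat g_n-g_0\|\le\sqrt{2\eta_n}\,\big(1+\|g_0\|\big). \tag{2.4}$$

Hence $\|\hat g_n-g_0\|\to0$ whenever $\eta_n\to0$. □

Call the estimator *Borel* if $\hat g_n(x)=\gamma_n(x;Z_1,\dots,Z_n)$, where $\gamma_n$ is a Borel function and $\gamma_n(\cdot\,;t)\in\mathcal G$ for every data set $t$.

**COROLLARY 2.2.** *If $g_0\in\mathcal G$ and (A) and (B) hold, then every Borel least squares estimator satisfies $\|\hat g_n-g_0\|\to0$ almost surely.*

PROOF: Replace $\mathcal G$ by the subclass consisting of $g_0$ and all the functions $\gamma_n(\cdot\,;t)$. This subclass is indexed, in a jointly Borel way, by a countable disjoint union of Euclidean spaces. The norms of its members are Borel in the index by Fubini's theorem, so (C) holds for it. Conditions (A) and (B) pass to subclasses, the latter after halving $\delta$. Finally, $\hat g_n$ is still a least squares estimator over the subclass, so Theorem 1.1 applies. □

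## 3. Some applications

### 3.1. Other normalizations

Inequality (2.3) holds for all $s\ge1$, so the particular divisor $1+\|g\|$ is not essential.

**COROLLARY 3.1.** *In the model of Section 1, let $g_0\in\mathcal G$, and let $\mathcal F$ be any class satisfying (A), (B) and (C). Suppose there is a constant $K$ such that every $g\in\mathcal G$ can be written as $sf$ with $f\in\mathcal F$ and $1\le s\le K(1+\|g\|)$. Then $\|\hat g_n-g_0\|\to0$ almost surely.*

PROOF: The proof of Theorem 1.1 gives (2.4) with $K\sqrt{2\eta_n}$ in place of $\sqrt{2\eta_n}$. □

The choice $\mathcal F=\mathcal G$, $s=1$ gives Corollary 2.1 of VAN DE GEER (1986) directly, with permissibility understood as above.

### 3.2. Misspecified models

Neither Lemma 2.1 nor the derivation of (2.3) uses the regression model.

**COROLLARY 3.2.** *Let the $Z_k$ be independent with any common law $P$ for which $\|y\|<\infty$. Suppose that the rescaled version of $\mathcal G$ satisfies (A), (B) and (C). If $\hat g_n\in\mathcal G$ and $\|y-\hat g_n\|_n\le\inf_{g\in\mathcal G}\|y-g\|_n+o(1)$ almost surely, then*

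$$\|y-\hat g_n\|\to\inf_{g\in\mathcal G}\|y-g\|\quad\text{almost surely.}$$

PROOF: Omit $|\Delta_n(\epsilon)|$ from the definition of $\eta_n$. By (2.3),

$$\|y-\hat g_n\|\le\|y-\hat g_n\|_n+\sqrt{2\eta_n}\,\big(1+\|y\|+\|y-\hat g_n\|\big).$$

For each fixed $g\in\mathcal G$, the strong law gives $\limsup\|y-\hat g_n\|_n\le\|y-g\|$ almost surely. Hence $\limsup\|y-\hat g_n\|\le\|y-g\|$ almost surely. Let $g$ run through a minimizing sequence. □

## Appendix

This appendix is not used in the proofs. It explains why (C) is stated in Pollard's sense. The 1986 report calls a class permissible if $\sup_f\big|\|f\|_n-\|f\|\big|$ is measurable. The following example shows that, under the continuum hypothesis, this property does not suffice for arbitrary minimizers. It is the construction of DURST AND DUDLEY (1980), as modified by BLUMER ET AL. (1989); see also PESTOV (2011).

Assume the continuum hypothesis, and well-order $[0,1]$ by $\prec$ so that all initial segments are countable. Let $H$ be uniform on $[0,1]$, and let $\epsilon=0$ and $g_0=0$. The sets $A_t=\{x\in[0,1]:x\succ t\}$ are Borel and have measure one. Take

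$$\mathcal G=\{0\}\cup\{1_{A_t}:t\in[0,1]\}.$$

Then $(\mathcal F)_C$ consists of $0$ and the functions $c1_{A_t}$, where $c=\min(C,\tfrac12)$. Condition (A) holds because $\mathcal F$ is uniformly bounded. Condition (B) holds because the sets $A_t$ are nested, so $(\mathcal F)_C$ has at most $n+1$ distinct restrictions to the sample.

Let $t_n$ be the $\prec$-largest of $x_1,\dots,x_n$. The function $1_{A_{t_n}}$ vanishes on the sample and has norm one. Consequently the supremum of $\big|\|f\|_n-\|f\|\big|$ over $(\mathcal F)_C$ is the constant $c$, which is measurable. Yet $\hat g_n=1_{A_{t_n}}$ is a least squares estimator with $\|\hat g_n-g_0\|=1$ for every $n$.
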